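\documentclass[aps,prx,twocolumn,longbibliography,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{physics}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Quantum enhanced Markov chains have a sharp barrier threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In quantum-enhanced Markov chain Monte Carlo, a transverse-field quench proposes moves and a classical Metropolis step filters them. We determine exactly how large a classical bottleneck such a quench can remove. Suppose that single-spin-flip dynamics on $N$ spins at inverse temperature $\beta$ relaxes in time $e^{bN}$. If $b>\ln\cosh(\beta h)$, the quantum-enhanced chain with field $h$ needs exponential total time, however the evolution times are chosen. This holds under a continuity condition satisfied by bounded-degree models and by the Sherrington-Kirkpatrick and $p$-spin glasses. The threshold is exact: for every $\beta$ and $h$ there are magnets with $b$ arbitrarily close to it on which a quench of random duration mixes in polynomial time. For fields far below the threshold, the speedup is at most quadratic. Finally, we prove that an orthogonality catastrophe excludes any superpolynomial speedup, and we apply this to diluted spin glasses at all evolution times.
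\end{abstract}

\maketitle

\section{Introduction}

Many computations in statistical physics, inference and optimization reduce to drawing samples from
\begin{equation}
\pi(x)=\frac{1}{\cZ}e^{-\beta H_c(x)},\qquad x\in\{\pm1\}^N,
\end{equation}
where $H_c$ is a classical Hamiltonian. The standard tool is a Markov chain that flips one spin at a time. At low temperature such a chain must climb free energy barriers, and its relaxation time can be exponential in $N$.

Quantum walks accelerate certain annealing procedures quadratically, but they require long coherent computations~\cite{szegedy,somma}. Layden \emph{et al.}~\cite{layden} proposed a much simpler scheme, in which a measured quench suggests each move and a classical computer accepts or rejects it. On spin glasses with up to ten spins they observed a roughly cubic to quartic speedup. Later work has built classical imitations of these proposals~\cite{christmann}, replaced the quench by a ramp~\cite{hsieh}, and combined it with quantum walks~\cite{incudini}.

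Whether the speedup survives at large $N$ was examined by Orfi and Sels. They proved that it is absent for an unstructured problem~\cite{orfi1}. In Ref.~\cite{orfi2} they bounded the long-time gap by inverse participation ratios, analyzed the Ising chain, and proposed a general picture: a weak field only reproduces local updates, while a stronger one runs into an orthogonality catastrophe. That picture rests on low-order perturbation theory, which gives no control of resonances or long evolution times, and on eigenstate properties known for only a few models.

The closest rigorous results are bottleneck and localization theorems for perturbed classical systems~\cite{yin,rakovszky,gamarnik}. They show that suitable barriers survive a sufficiently weak quantum perturbation, but do not give a sharp value for the field that a barrier can withstand. Conductance bounds are also known for local quantum processes that preserve the target distribution~\cite{apers}, which a quench does not.

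In this work, the quantum-enhanced chain is compared directly with the local chain for a general Hamiltonian, with no assumption on its eigenstates. The main result is that the largest free energy barrier per spin that a quench can remove in subexponential time is exactly
\begin{equation}\label{eq:threshold}
\beta^{-1}\ln\cosh(\beta h).
\end{equation}
Theorem~\ref{thm:threshold} proves that larger barriers cannot be removed, and Theorem~\ref{thm:mf} shows that this value is approached. Theorems~\ref{thm:weak} and~\ref{thm:cat} give rigorous versions of the two halves of the picture in Ref.~\cite{orfi2}.

\section{Algorithm Overview}

Given a symmetric proposal probability $Q(y|x)$, the Metropolis chain accepts a move from $x$ to $y$ with probability $\min\{1,\pi(y)/\pi(x)\}$. Its Dirichlet form is
\begin{equation}
\cE(g)=\frac12\sum_{x,y}\min\{\pi(x),\pi(y)\}\,Q(y|x)\,[g(x)-g(y)]^2 ,
\end{equation}
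and its spectral gap is\footnote{The absolute gap used in Refs.~\cite{layden,orfi2} is no larger, so our lower bounds on the running time apply to it. Theorem~\ref{thm:mf} holds for it as well.}
\begin{equation}
\delta=1-\lambda_2=\min_g\frac{\cE(g)}{\Var(g)} ,
\end{equation}
with the variance taken under $\pi$~\cite{levin}. The local chain has $Q(y|x)=1/N$ when $x$ and $y$ differ in one spin, written $x\sim y$. We denote its Dirichlet form by $\cE_\loc$ and its relaxation time by $\tau_\loc=1/\delta_\loc$.

The quantum proposal with field $h$ and duration $t$ is
\begin{equation}
Q(y|x)=|\mel{y}{U_t}{x}|^2,\qquad U_t=e^{-iHt},
\end{equation}
where $H=H_c+hX$ and $X=\sum_i\sigma_i^x$. It is symmetric because $H$ is real. We write $\cE_t$ for its Dirichlet form.

The parameters may be redrawn at each step, as in Ref.~\cite{layden}. A \emph{protocol with field at most $h$} is any probability distribution on pairs $(h',t)$ with $0\le h'\le h$ and $t\ge0$. It may depend arbitrarily on $H_c$ and $\beta$, so it includes every possible fine-tuning. Its proposal is the average of $Q$ over this distribution, and its gap is $\delta_q$. Since a step costs at least its duration, the running time per relaxation is
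\begin{equation}
\tau_q=\frac{1+\bar t}{\delta_q},
\end{equation}
where $\bar t$ is the mean duration. Note that $\tau_q,\tau_\loc\ge1/2$.

Some continuity of $H_c$ is needed, because a barrier that is very tall and one spin flip wide stops the local chain but not a quench. With $d(x,y)$ the Hamming distance, we use the conditions
\begin{align}
|H_c(x)-H_c(y)|&\le C\sqrt{N\,d(x,y)},\label{eq:cont}\\
|H_c(x)-H_c(y)|&\le \Lambda\, d(x,y)+D.\label{eq:lip}
\end{align}
If a single flip changes the energy by at most $\Lambda$, both hold with $C=\Lambda$ and $D=0$. In general, Eq.~\eqref{eq:cont} implies Eq.~\eqref{eq:lip} with $D=rN$ and $\Lambda=C^2/(4r)$, for any $r>0$.

\section{Bottleneck Analysis}

We test the quantum chain on the slowest mode of the local chain. The indicator of a set would lose a square through Cheeger's inequality, so we use a soft cut. Appendix~\ref{app:test} constructs a function $g$ with values in $[0,1]$ and nonempty support $B$ such that
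\begin{equation}\label{eq:test}
\cE_\loc(g)\le\frac{16\,\pi(B)}{\tau_\loc},\qquad \Var(g)\ge\frac{\pi(B)}{32}.
\end{equation}
The set $B$ may be a rare trap, so all estimates must be relative to $\pi(B)$.

For any $g$ with values in $[0,1]$ that vanishes outside $B$, each pair contributing to $\cE_t(g)$ has an endpoint in $B$. Viewing $g$ as a diagonal operator,
\begin{equation}\label{eq:comm}
\cE_t(g)\le\sum_{x\in B}\pi(x)\big\|[g,U_t]\ket{x}\big\|^2\le\pi(B).
\end{equation}
Define the squared gradient
\begin{equation}
\Gamma(z)=\frac1N\sum_{y\sim z}[g(y)-g(z)]^2\in[0,1].
\end{equation}
The Cauchy-Schwarz inequality gives $\|[g,H]\psi\|^2\le h^2N^2\mel{\psi}{\Gamma}{\psi}$. Inserting this into $[g,U_t]=-i\int_0^tU_{t-s}[g,H]U_s\,ds$ yields
\begin{equation}\label{eq:duhamel}
\cE_t(g)\le(hNt)^2\sup_s\Tr\big(\Gamma\,U_s\rho\,U_s^\dagger\big),
\end{equation}
where $\rho=\sum_{x\in B}\pi(x)\dyad{x}$. Classically the gradient has little weight. If $\Lambda_1$ is the largest energy change under one flip,
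\begin{equation}\label{eq:gamma}
\pi(\Gamma):=\sum_z\pi(z)\Gamma(z)\le2e^{\beta\Lambda_1}\cE_\loc(g).
\end{equation}

Now take $g$ as in Eq.~\eqref{eq:test}. Let $\eta$ be the supremum of $\Tr(\Gamma U_s\rho U_s^\dagger)/\pi(B)$ over all times and all fields up to $h$. The geometric mean of Eqs.~\eqref{eq:comm} and~\eqref{eq:duhamel} gives $\cE_t(g)\le hNt\sqrt\eta\,\pi(B)$. Averaging over the protocol,
\begin{equation}\label{eq:master}
\tau_q\ge\frac{1}{32\,hN\sqrt\eta}.
\end{equation}
It remains to decide when a quench can populate a set of tiny Boltzmann weight.

\begin{theorem}\label{thm:threshold}
For all $C>0$ and $0<\epsilon\le1$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $H_c$ satisfy Eq.~\eqref{eq:cont}, and let $\beta>0$ and $0<h\le C$. If
\begin{equation}\label{eq:hyp}
\ln\tau_\loc\ge N\ln\cosh(\beta h)+\epsilon(1+\beta)N,
\end{equation}
then every protocol with field at most $h$ has $\tau_q\ge e^{cN}$.
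\end{theorem}

The proof is in Appendix~\ref{app:threshold}. It thickens the region where $\Gamma$ is appreciable into a wall of extensive width. The transverse field multiplies the partition function of this wall by at most $\cosh^N(\beta h)$. Under Eq.~\eqref{eq:hyp}, the wall then has too few levels at the available energy to hold more than an exponentially small fraction of $\rho$. The rest of $\rho$ can enter only by tunnelling. The constants do not depend on $\beta$, and at low temperature the condition says that the activation energy per spin exceeds $h$.

For weaker fields the exponent can be compared with the classical one.

\begin{theorem}\label{thm:weak}
Let $H_c$ satisfy Eq.~\eqref{eq:lip}. For every $\nu\ge1$ and every protocol with field at most $h$,
\begin{equation}
\tau_q\ge\frac{e^{-M/2}}{600\,hN}\;\tau_\loc^{\frac12\left(1-\frac1\nu\right)},
\end{equation}
where
\begin{equation}\label{eq:M}
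M=\nu N\beta^2h^2e^{\nu\beta(\Lambda+h)}+\beta\Lambda+3\beta D .
\end{equation}
\end{theorem}

Suppose that $\beta$ and $\Lambda$ are fixed, $D=0$, $h\le1$ and $\tau_\loc\to\infty$. Taking $\nu$ large gives
\begin{equation}\label{eq:quadratic}
Nh^2=o(\ln\tau_\loc)\ \Longrightarrow\ \tau_q\ge N^{-1}\tau_\loc^{1/2-o(1)} .
\end{equation}
Thus a weak quench is at most quadratically faster than local updates, whatever resonances it exploits. This includes subextensive barriers. In particular, if a quench with $h=O(\sqrt{\ln N/N})$ runs in polynomial time, so does the local chain.

For stronger fields, consider the equilibrium acceptance probability of a quench $(h',t)$,
\begin{equation}
\alpha=\sum_{x,y}\min\{\pi(x),\pi(y)\}\,Q(y|x).
\end{equation}
We say that the quench suffers an \emph{orthogonality catastrophe of rate $\kappa$} if
\begin{equation}\label{eq:cat}
\alpha\le e^{-\kappa w},\qquad w=Nh'^2\min\{t^2,1\}.
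\end{equation}
This is the behaviour of uncoupled spins in random fields. It restricts nothing when $w$ is small, so one might hope to find an intermediate $w$ at which the barrier is removed before the acceptance collapses. The next theorem limits what such tuning can gain.

\begin{theorem}\label{thm:cat}
For all $\beta,\Lambda,h,\kappa>0$ there is a constant $c$ with the following property. Let $N\ge2$ and let $H_c$ satisfy Eq.~\eqref{eq:lip} with $D=0$. Consider a protocol with field at most $h$, all of whose quenches satisfy Eq.~\eqref{eq:cat}. If it consists of a single quench, then
\begin{equation}\label{eq:polyrel}
\tau_\loc\le(2N\tau_q)^c .
\end{equation}
For a general protocol, every $g$ with values in $[0,1]$ and every $0<\epsilon<1$ satisfy
\begin{equation}\label{eq:wpi}
\Var(g)\le(2N\tau_q/\epsilon)^c\,\cE_\loc(g)+\epsilon .
\end{equation}
\end{theorem}

Equation~\eqref{eq:wpi} is a weak Poincar\'e inequality~\cite{rockner}. It implies that the local chain in continuous time, started from any distribution bounded by $R\pi$, comes within $\epsilon$ of equilibrium in a time polynomial in $N$, $\tau_q$, $R$ and $1/\epsilon$. Theorems~\ref{thm:weak} and~\ref{thm:cat} are proved in Appendix~\ref{app:weak}.

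\section{Performance}

We first treat a solvable family in which the catastrophe is absent and the threshold is approached. We then turn to disordered models.

\subsection{Mean-Field Magnets}

Let $H_c(x)=N\phi(m)$, where $m=N^{-1}\sum_ix_i$ and $\phi$ is even and twice continuously differentiable. Up to a constant, $\beta$ times the free energy per spin is
\begin{equation}
F(m)=\beta\phi(m)+I(m),
\end{equation}
with $I(m)=\sum_\pm\frac{1\pm m}{2}\ln(1\pm m)$. We call $F$ a \emph{double well} if it is strictly decreasing on $[0,m_*]$ and strictly increasing on $[m_*,1]$ for some $0<m_*<1$.

\begin{theorem}\label{thm:mf}
Let $F$ be a double well. Suppose there is $\theta<1$ such that
\begin{equation}\label{eq:orbit}
[\phi(z)-\phi(\mu)]^2\le\theta h^2(\mu^2-z^2)
\end{equation}
for all $\mu$ near $m_*$ and all $|z|\le\mu$. Then
\begin{equation}\label{eq:mfloc}
\ln\tau_\loc\ge N[F(0)-F(m_*)]-O(\ln N).
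\end{equation}
In contrast, there are constants $c$ and $T_0$ such that, for large $N$ and every $T\ge T_0$, the quench with field $h$ and $t$ uniform in $[0,T]$ has $\tau_q\le(NT)^c$.
\end{theorem}

As shown in Appendix~\ref{app:mf}, the collective spin follows a classical orbit from one well to the other. Conservation of total spin then forces it to return all but $O(1)$ of the energy it borrowed from the field.

To approach the threshold, fix $\beta$ and $h$, take $0<s<\beta h$, and set
\begin{equation}
\phi(m)=-h\sqrt{m^2+s^2}.
\end{equation}
The function $F'(m)/m=\tanh^{-1}(m)/m-\beta h/\sqrt{m^2+s^2}$ increases from a negative value to infinity, so $F$ is a double well. On $[-1,1]$ we have $|\phi'|\le h/\sqrt{1+s^2}$. Since $(\mu-|z|)^2\le\mu^2-z^2$, Eq.~\eqref{eq:orbit} holds with $\theta=1/(1+s^2)$, and it holds for every larger field too. The barrier is
\begin{equation}
\begin{split}
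F(0)-F(m_*)&\ge\max_m[\beta hm-I(m)]-\beta hs\\
&=\ln\cosh(\beta h)-\beta hs .
\end{split}
\end{equation}
Equation~\eqref{eq:cont} holds with $C=2h$. Letting $s\to0$ shows that \emph{the constant in Theorem~\ref{thm:threshold} cannot be lowered for any $\beta$ or $h$}. The critical points of $F$ are nondegenerate, so $\phi$ can be replaced by a nearby even polynomial, giving interactions of finite order.

At low temperature, two-body interactions suffice. The Curie-Weiss model $\phi(m)=-m^2/2$ is a double well for $\beta>1$, and Eq.~\eqref{eq:orbit} holds for $h>m_*/2$. This field marks the dynamical transition of the collective spin~\cite{sciolla}. As $\beta\to\infty$, both $m_*/2$ and the barrier per spin tend to $1/2$. Hence, at sufficiently low temperature, the running time is exponential for any fixed $h<1/2$ and polynomial for any fixed $h>1/2$.

These examples are speedups over local updates only. A classical global spin flip would remove the same barrier.

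\subsection{Spin Glasses}

For the Sherrington-Kirkpatrick (SK) model,
\begin{equation}\label{eq:sk}
H_c=-\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i ,
\end{equation}
the $J_{ij}$ are independent centred Gaussians of variance $1/N$. Equation~\eqref{eq:cont} holds with $C=2\|J\|+2\max_i|b_i|$, and $\|J\|\le3$ with high probability. For the $p$-spin model it follows in the same way from the standard bound on the norm of a Gaussian tensor. Theorem~\ref{thm:threshold} therefore applies to both benchmarks of Ref.~\cite{orfi2}, and Theorem~\ref{thm:weak} gives the following.

\begin{corollary}\label{cor:sk}
Consider the SK or $p$-spin model with bounded longitudinal fields. For all $\beta,\epsilon>0$ there is $h_0>0$ such that, with probability tending to one, every protocol with field at most $h_0$ has $\tau_q\ge e^{-\epsilon N}\sqrt{\tau_\loc}$.
\end{corollary}

Indeed, comparison with the uniform measure gives $\tau_\loc\le Ne^{\beta CN}$. Apply Theorem~\ref{thm:weak} with $D=rN$, choosing first $\nu$ large, then $r$ small, then $h_0$ small.

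Sellke~\cite{sellke} proved that, for sufficiently large fixed $\beta$, local dynamics for the zero-field SK model has mixing time $e^{\Omega(N)}$ with high probability. The relaxation time differs from it by at most a polynomial factor. The quantum-enhanced chain therefore needs exponential time there throughout an $N$-independent range of fields, with no restriction on the evolution time.

For diluted models we can treat any bounded range of fields. Take Eq.~\eqref{eq:sk} on an arbitrary graph of bounded degree, with couplings $|J_{ij}|\le1$. Delete each bond independently with a fixed positive probability, and draw the $b_i$ independently and uniformly from $[-1/4,1/4]$. This class contains the bond-diluted $\pm J$ Edwards-Anderson model in random fields, in every dimension.

\begin{corollary}\label{cor:dilute}
Fix $\beta$ and $h$. With probability $1-e^{-\Omega(N)}$, the diluted model satisfies $\tau_\loc\le(2N\tau_q)^c$ simultaneously for every single quench with field at most $h$ and any duration, where $c$ is independent of $N$.
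\end{corollary}

Thus no tuning of the quench gives a superpolynomial speedup on these instances, although $\tau_\loc$ itself is unknown. The proof, in Appendix~\ref{app:dilute}, obtains the catastrophe from the spins that dilution leaves isolated. It does not cover a modified algorithm that quenches only the largest connected component.

\section{Conclusion}

The transverse field can lend the system a free energy of $\beta^{-1}\ln\cosh(\beta h)$ per spin. A larger barrier keeps the quantum-enhanced chain exponentially slow, and a slightly smaller one can disappear entirely. When the field is far too weak to pay for the barrier, the gain is at most quadratic. A superpolynomial gain from a fixed quench needs both a strong enough field and a failure of the orthogonality catastrophe.

Three questions remain open. We have not proved the catastrophe at long times for connected disordered systems, so the SK model above the threshold field is not settled. Our bounds charge for evolution time and say nothing about the gap at $t=\infty$. We also do not know whether the quadratic gain allowed by Eq.~\eqref{eq:quadratic} is ever achieved.

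\onecolumngrid
\appendix

\section{Test Function and Energy Distribution}\label{app:test}

\emph{Test function.} We use dyadic truncation, a standard device for functional inequalities~\cite{bakry}. Let $\varphi$ be a second eigenfunction of the local chain, with its sign chosen so that $\pi(\varphi>0)\le1/2$. Its positive part $f$ is nonzero and satisfies
\begin{equation}
\cE_\loc(f)\le\cE_\loc(f,\varphi)=\delta_\loc\,\pi(f^2),
\end{equation}
where $\cE_\loc(\cdot,\cdot)$ is the associated bilinear form. For $k\in\mathbb Z$, put $f_k=\min\{(f-2^k)_+,2^k\}$ and $a_k=4^k\pi(f>2^k)$. The $f_k$ are nondecreasing functions of $f$ that sum to $f$, so $\sum_k\cE_\loc(f_k)\le\cE_\loc(f)$. Summing a geometric series gives $\pi(f^2)\le3\sum_ka_k<\infty$. Therefore
\begin{equation}
\sum_k\big[\tau_\loc\,\cE_\loc(f_k)+a_k\big]\le4\sum_ka_{k+1},
\end{equation}
and some $k$ has $a_{k+1}>0$ and $\tau_\loc\cE_\loc(f_k)+a_k\le4a_{k+1}$. For $g=2^{-k}f_k$ and $B=\{f>2^k\}$, this gives
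\begin{equation}
\tau_\loc\,\cE_\loc(g)+\pi(B)\le16\,\pi(g=1).
\end{equation}
Since $\pi(g=1)\le\pi(B)$ and $\Var(g)\ge\pi(g=1)\pi(g=0)\ge\pi(g=1)/2$, Eq.~\eqref{eq:test} follows.

\emph{Energy distribution.} Under Eq.~\eqref{eq:lip}, every configuration $x$ and every $u\ge0$ satisfy
\begin{equation}\label{eq:K}
\mel{x}{e^{\pm u(H-H_c(x))}}{x}\le e^{K(u)},\qquad K(u)=uD+\tfrac12Nh^2u^2e^{u(\Lambda+h)} .
\end{equation}
To see this, note that conjugation by $\prod_i\sigma_i^z$ reverses the sign of $X$ without changing the left side. We may therefore take the off-diagonal part of the exponent to be $+uhX$. The entries of the exponential of a matrix with nonnegative off-diagonal entries increase when its diagonal increases. Raising the diagonal to $u[\Lambda d(x,\cdot)+D]$ decouples the spins and gives the upper bound
\begin{equation}
e^{uD}\mel{0}{e^{uA}}{0}^N,\qquad A=\begin{pmatrix}0&h\\h&\Lambda\end{pmatrix}.
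\end{equation}
Here $\mel{0}{A}{0}=0$, $\mel{0}{A^2}{0}=h^2$ and $\|A\|\le\Lambda+h$. The inequality $e^s\le1+s+\frac12s^2e^{|s|}$ now gives Eq.~\eqref{eq:K}. By Markov's inequality, for every real $a$,
\begin{equation}\label{eq:tail}
p(a):=\max_x\mel{x}{\mathbf 1[H>H_c(x)+a]}{x}\le e^{K(u)-ua}.
\end{equation}
These bounds increase with $h$, so they also hold for every smaller field.

\section{Barrier Threshold}\label{app:threshold}

We prove Theorem~\ref{thm:threshold}. Set $r=\epsilon/(2C+6)$, $a=rN$ and $k=\lfloor r^2N\rfloor$. All estimates below hold for every field up to $h$. Using Eq.~\eqref{eq:tail} with $D=rN/2$, $\Lambda=C^2/(2r)$ and a sufficiently small $u=u(C,\epsilon)>0$, we have
\begin{equation}
p(a)\le e^{-urN/4}.
\end{equation}

\emph{The wall.} Let $W=\{z:\Gamma(z)>e^{-rN}\}$, and let $P_W$ be the projector on its span. Then $\Gamma\le e^{-rN}+P_W$. Since $\Lambda_1\le C\sqrt N$, Eqs.~\eqref{eq:test} and~\eqref{eq:gamma} give $\pi(W)\le32e^{rN+\beta C\sqrt N}\pi(B)/\tau_\loc$.

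Let $W^+$ be the set of configurations within distance $k$ of $W$. A Hamming ball of radius $k$ has at most $(eN/k)^k\le e^{2rN}$ points, and their energies differ from that of its centre by at most $CrN$. Hence
\begin{equation}\label{eq:wall}
\pi(W^+)\le32\,e^{3rN+\beta CrN+\beta C\sqrt N}\,\frac{\pi(B)}{\tau_\loc}.
\end{equation}
Let $H^+$ and $X^+$ be the compressions of $H$ and $X$ to the span of $W^+$. By the Golden-Thompson inequality,
\begin{equation}\label{eq:GT}
\Tr e^{-\beta H^+}\le\sum_{z\in W^+}e^{-\beta H_c(z)}\mel{z}{e^{-\beta hX^+}}{z}\le\cZ\,\pi(W^+)\cosh^N(\beta h).
\end{equation}
For the last step, expand the matrix element in closed walks inside $W^+$. These have even length and so contribute positively. Allowing all closed walks on the hypercube gives $\cosh^N(\beta h)$.

\emph{Energy windows.} Divide $B$ according to windows $(E-a,E]$ of the classical energy. The range of $H_c$ is at most $CN$, so at most $C/r+2$ windows are occupied. Write $\rho=\sum_E\rho_E$ accordingly. Fix an occupied window and let $\Pi=\mathbf 1[H\le E+a]$. Then
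\begin{equation}
\|\rho_E\|\le\frac{e^{-\beta(E-a)}}{\cZ},\qquad \Tr[(1-\Pi)\rho_E]\le p(a)\Tr\rho_E .
\end{equation}
Let $n$ be the number of eigenvalues of $H^+$ below $E+2a$. Since $n\le e^{\beta(E+2a)}\Tr e^{-\beta H^+}$, Eq.~\eqref{eq:GT} gives
\begin{equation}\label{eq:count}
n\,\|\rho_E\|\le e^{3\beta a}\cosh^N(\beta h)\,\pi(W^+).
\end{equation}

\emph{Tunnelling.} We show that all but $n$ singular values of $P_W\Pi$ are exponentially small. The tool is a Chebyshev polynomial, as in spectral bounds on graph distances~\cite{chung}. Define
\begin{equation}
f(\lambda)=\frac{T_k\big(1-\frac{\lambda-E-2a}{CN}\big)}{T_k(1+r/C)}.
\end{equation}
Then $f\ge1$ on $(-\infty,E+a]$. Because $T_k(y)\ge y^k$ for $y\ge1$, we also have $|f|\le\zeta:=(1+r/C)^{-k}$ on $[E+2a,E+2a+2CN]$. The spectrum of $H^+$ lies below $E+2CN$. Thus $f(H^+)$ is the sum of an operator of rank at most $n$ and an operator of norm at most $\zeta$.

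A walk of at most $k$ steps from $W$ stays in $W^+$, so $P_Wf(H)=P_Wf(H^+)P_{W^+}$. Inverting $f(H)$ on the range of $\Pi$,
\begin{equation}
P_W\Pi=P_W\,f(H^+)\,P_{W^+}\,f(H)^{-1}\Pi,\qquad\|f(H)^{-1}\Pi\|\le1 .
\end{equation}
Hence at most $n$ singular values of $P_W\Pi$ exceed $\zeta$. None exceeds one, so $\Pi P_W\Pi\le R+\zeta^2$ for some projector $R$ of rank at most $n$. As $\Pi$ commutes with $U_s$, at every time $s$ we have
\begin{equation}
\begin{split}
\Tr\big(P_WU_s\rho_EU_s^\dagger\big)&\le2\Tr\big(\Pi P_W\Pi\,U_s\rho_EU_s^\dagger\big)+2\Tr[(1-\Pi)\rho_E]\\
&\le2n\|\rho_E\|+2[\zeta^2+p(a)]\Tr\rho_E .
\end{split}
\end{equation}

Finally, sum over the windows and use Eqs.~\eqref{eq:count}, \eqref{eq:wall} and~\eqref{eq:hyp}. Since $3r+\beta(C+3)r\le\epsilon(1+\beta)/2$,
\begin{equation}
\eta\le e^{-rN}+2\zeta^2+2p(a)+64\Big(\frac Cr+2\Big)\exp\Big[-\frac\epsilon2(1+\beta)N+\beta C\sqrt N\Big].
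\end{equation}
For $N\ge(4C/\epsilon)^2$ the last exponent is at most $-\epsilon N/4$. Every term is therefore exponentially small, at a rate depending only on $C$ and $\epsilon$. Equation~\eqref{eq:master} completes the proof.

\section{Weak Field Upper Bound}\label{app:weak}

\emph{Proof of Theorem~\ref{thm:weak}.} Let $g$ take values in $[0,1]$ and vanish outside a set $B$. For $j\in\mathbb Z$, let $\rho_j$ be the part of $\rho$ with $j-1<\beta H_c\le j$, and let $\Pi_j=\mathbf 1[H\le j/\beta+a]$. Then $\Pi_jU_s\rho_jU_s^\dagger\Pi_j\le e^{1-j}\Pi_j/\cZ$. Summing a geometric series at each eigenvalue of $H$,
\begin{equation}
\sum_je^{1-j}\Pi_j\le\frac{e}{1-e^{-1}}\,e^{\beta a}e^{-\beta H}\le\frac92\,e^{\beta a}e^{-\beta H}.
\end{equation}
Splitting each $\rho_j$ with $\Pi_j$ and $1-\Pi_j$ as in Appendix~\ref{app:threshold}, and using Eq.~\eqref{eq:K},
\begin{equation}
\Tr\big(\Gamma U_s\rho U_s^\dagger\big)\le2p(a)\pi(B)+9e^{\beta a}\frac{\Tr(\Gamma e^{-\beta H})}{\cZ}\le2p(a)\pi(B)+9e^{\beta a+K(\beta)}\pi(\Gamma).
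\end{equation}
Given a real number $\ell$, choose $\beta a=[\ell+K(\nu\beta)]/\nu$. Equation~\eqref{eq:tail} with $u=\nu\beta$ gives $p(a)\le e^{-\ell}$. Using $K(\beta)\le K(\nu\beta)/\nu$ and Eq.~\eqref{eq:gamma} with $\Lambda_1\le\Lambda+D$, we obtain
\begin{equation}\label{eq:weakkey}
\Tr\big(\Gamma U_s\rho U_s^\dagger\big)\le2e^{-\ell}\pi(B)+18\,e^{\ell/\nu+M}\cE_\loc(g),
\end{equation}
with $M$ as in Eq.~\eqref{eq:M}. Now take $g$ from Eq.~\eqref{eq:test} and $\ell=\ln\tau_\loc$. As $\tau_\loc\ge1/2$, this gives $\eta\le292\,e^M\tau_\loc^{-1+1/\nu}$. The theorem follows from Eq.~\eqref{eq:master}.

\emph{Short times.} Assume $D=0$ and put $q=h^2t^2$. In the interaction picture of $H_c$, the terms of the Dyson series differ from those of $e^{thX}$ only by phases. With $d=d(x,y)$, this gives
\begin{equation}
Q(y|x)\le\big[\cosh^{N-d}(ht)\sinh^d(ht)\big]^2\le e^{Nq}q^d .
\end{equation}
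Let $S$ be the set of spins on which $x$ and $y$ differ, and flip them in increasing order. Then $[g(x)-g(y)]^2$ is at most $N$ times the sum of the squared increments along this path. Every configuration $z$ on the path has $\pi(x)\le e^{\beta\Lambda|S|}\pi(z)$. For fixed $S$ and $i\in S$, the map from $x$ to the configuration at which spin $i$ is flipped is a bijection. Summing $(qe^{\beta\Lambda})^{|S|}$ over $S$ therefore gives
\begin{equation}\label{eq:short}
\cE_t(g)\le N^2\exp\big[(1+e^{\beta\Lambda})Nh^2t^2\big]\,\cE_\loc(g).
\end{equation}

\emph{Proof of Theorem~\ref{thm:cat}.} Constants depend only on $\beta,\Lambda,h,\kappa$. For a single quench $(h',t)$, test the gap on the indicator of $x_1=1$. Its variance is at least $(1+e^{\beta\Lambda})^{-2}$ and its Dirichlet form is at most $\alpha$. Equation~\eqref{eq:cat} then gives $e^{\kappa w}\le(1+e^{\beta\Lambda})^2\tau_q$. If $t\le1$, Eq.~\eqref{eq:short} gives $\tau_\loc\le N^2e^{O(w)}\tau_q$. If $t>1$, Theorem~\ref{thm:weak} with field $h'$ and $\nu=2$ gives $\tau_\loc^{1/4}\le Ne^{O(w+1)}\tau_q$. Either way Eq.~\eqref{eq:polyrel} follows.

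For a general protocol, fix $g$ and $\ell\ge0$, and consider one of its quenches. If $w\ge\ell/\kappa$, then $\cE_t(g)\le\alpha\le e^{-\ell}$. If $w<\ell/\kappa$ and $t\le1$, use Eq.~\eqref{eq:short}. If $w<\ell/\kappa$ and $t>1$, use Eqs.~\eqref{eq:duhamel} and~\eqref{eq:weakkey} with field $h'$, $\nu=1$ and $B$ the whole space. In all three cases, for some constant $c_1\ge2$,
\begin{equation}
\cE_t(g)\le c_1^2N^2(1+t)^2Y,\qquad Y=e^{-\ell}+e^{c_1\ell}\cE_\loc(g).
\end{equation}
Also $\cE_t(g)\le1$, so $\cE_t(g)\le c_1N(1+t)\sqrt Y$. Averaging over the protocol and dividing by $\delta_q$,
\begin{equation}
\Var(g)\le c_1N\tau_q\sqrt Y\le\frac\epsilon2+\frac{(c_1N\tau_q)^2}{2\epsilon}\,Y .
\end{equation}
The choice $e^{\ell}=(c_1N\tau_q/\epsilon)^2$ gives Eq.~\eqref{eq:wpi}.

\section{Mean-Field Lower Bound}\label{app:mf}

We prove Theorem~\ref{thm:mf}. Constants depend on $\phi$, $\beta$ and $h$. Up to polynomial factors, the Boltzmann weight of the slice with magnetization $m$ is
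\begin{equation}\label{eq:slice}
\omega(m)\asymp e^{-N[F(m)-F(m_*)]}.
\end{equation}
The wells $\Omega_+=\{m\ge0\}$ and $\Omega_-=\{m<0\}$ each have weight $1/2+o(1)$, concentrated near $\pm m_*$. Testing the local chain on the indicator of $\Omega_+$ gives Eq.~\eqref{eq:mfloc}.

\emph{Classical orbit.} Consider the equations
\begin{equation}
\dot v_x=-2\phi'(v_z)v_y,\qquad\dot v_y=2\phi'(v_z)v_x-2hv_z,\qquad\dot v_z=2hv_y,
\end{equation}
started from $v=(0,0,\mu)$ with $\mu$ near $m_*$. They conserve $|v|^2$ and $\phi(v_z)+hv_x$, so
\begin{equation}
\dot v_z^2=4h^2G(v_z),\qquad\ddot v_z=2h^2G'(v_z),\qquad G(z)=\mu^2-z^2-\frac{[\phi(z)-\phi(\mu)]^2}{h^2}.
\end{equation}
We have $G(\pm\mu)=0$ and $G'(\mu)=-2\mu$, and Eq.~\eqref{eq:orbit} gives $G(z)\ge(1-\theta)(\mu^2-z^2)$. The orbit therefore reaches $(0,0,-\mu)$ at a time $t_\mu\le\pi/(2h\sqrt{1-\theta})$. Let $T_0$ be this upper bound plus one.

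\emph{Quantum evolution.} Let $\hat m_a=N^{-1}\sum_i\sigma_i^a$. Start from any configuration $x$ of magnetization $\mu$, and put
\begin{equation}
\Delta(t)^2=\sum_a\big\|[\hat m_a-v_a(t)]\psi_t\big\|^2,\qquad\psi_t=U_t\ket x .
\end{equation}
Initially $\Delta^2=2/N$. In the Heisenberg picture, the growth rate of $\Delta$ is at most $\sum_a\|(i[H,\hat m_a]-\dot v_a)\psi_t\|$. The transverse field contributes to $i[H,\hat m_a]$ exactly the terms proportional to $h$ in the classical equations. For the interaction, with $\hat m_\pm=\hat m_x\pm i\hat m_y$,
\begin{equation}
i[N\phi(\hat m_z),\hat m_\pm]=iN\hat m_\pm\big[\phi(\hat m_z\pm2/N)-\phi(\hat m_z)\big]=\pm2i\,\hat m_\pm\phi'(\hat m_z)+O(1/N)
\end{equation}
in operator norm. Moreover,
\begin{equation}
\hat m_\pm\phi'(\hat m_z)-v_\pm\phi'(v_z)=\hat m_\pm[\phi'(\hat m_z)-\phi'(v_z)]+\phi'(v_z)(\hat m_\pm-v_\pm),
\end{equation}
which has norm $O(\Delta)$ on $\psi_t$ because $\phi'$ is Lipschitz. The growth rate is thus $O(\Delta+1/N)$, and Gr\"onwall's inequality gives $\Delta^2=O(1/N)$ up to time $T_0$. For $|t-t_\mu|\le N^{-1/2}$ it follows that
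\begin{equation}\label{eq:arrive}
\mel{\psi_t}{\hat m_x^2+\hat m_y^2+(\hat m_z+\mu)^2}{\psi_t}=O(1/N).
\end{equation}

This estimate alone would allow an energy error of order $\sqrt N$. To improve it, use $S=\sum_a\hat m_a^2$, which commutes with $H$ and with $\hat m_z$. In the state $\ket x$, the observable $S-\mu^2$ is nonnegative with mean $2/N$, and its distribution is conserved. Measure $S$ and $\hat m_z$ jointly at time $t$. The identity
\begin{equation}
\hat m_z^2-\mu^2=(S-\mu^2)-(\hat m_x^2+\hat m_y^2)
\end{equation}
and Eq.~\eqref{eq:arrive} show that $|\hat m_z^2-\mu^2|$ has mean $O(1/N)$. Equation~\eqref{eq:arrive} also shows that $\hat m_z\ge0$ has probability $O(1/N)$. So with probability at least $1/2$ the proposal has magnetization $-\mu+O(1/N)$. Its classical energy is then within $O(1)$ of $H_c(x)$, and it is accepted with probability bounded away from zero. Averaging over $t\in[0,T]$ and over $x$, the equilibrium flow from $\Omega_+$ to $\Omega_-$ satisfies
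\begin{equation}
\Phi\ge\frac{c_2}{T\sqrt N}
\end{equation}
for some $c_2>0$.

\emph{Relaxation inside the wells.} For a function $g$, let $g_\pm$ be its mean on $\Omega_\pm$, and let $V=\sum_\pm\sum_{x\in\Omega_\pm}\pi(x)[g(x)-g_\pm]^2$. We claim that $V\le N^{O(1)}\cE_\loc(g)$. Split $V$ into the variance within slices and the variance of the slice averages $\bar g(m)$ within each well.

On a slice, the chain that exchanges a random pair of opposite spins has gap at least $1/N$~\cite{diaconis}. An exchange consists of two flips through configurations of comparable weight, and each flip serves $O(N)$ exchanges. This bounds the first part.

For the second part, the edges between adjacent slices form a biregular graph. Hence $[\bar g(m+2/N)-\bar g(m)]^2$ is at most the mean squared increment of $g$ on these edges, and its product with $\omega(m)$ is $O(N)\cE_\loc(g)$. By Eq.~\eqref{eq:slice} and the double-well shape, any slice between two slices $m,m'$ of one well has weight at least $N^{-O(1)}\min\{\omega(m),\omega(m')\}$. Telescoping $\bar g(m)-\bar g(m')$ and summing with weights $\omega(m)\omega(m')$ proves the claim.

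\emph{The gap.} Let $\cE_q$ be the Dirichlet form of the protocol. For $x\sim y$ and $t\le h/\|H\|^2$,
\begin{equation}
|\mel{y}{U_t}{x}|\ge ht-\tfrac12t^2\|H\|^2\ge\tfrac12ht .
\end{equation}
Since $\|H\|=O(N)$, this gives $\cE_\loc\le(NT)^{O(1)}\cE_q$. Next, average the inequality
\begin{equation}
(g_+-g_-)^2\le3\big([g_+-g(x)]^2+[g(x)-g(y)]^2+[g(y)-g_-]^2\big)
\end{equation}
against the equilibrium flow from $x\in\Omega_+$ to $y\in\Omega_-$. The result is $\Phi\,(g_+-g_-)^2\le3[V+\cE_q(g)]$. Therefore
\begin{equation}
\Var(g)\le V+(g_+-g_-)^2\le(NT)^{O(1)}\cE_q(g),
\end{equation}
which proves the theorem. Times $t\le1/(2\|H\|)$ give every state a holding probability of at least $(NT)^{-O(1)}$, so the same bound holds for the absolute gap.

\section{Catastrophe in Diluted Spin Glasses}\label{app:dilute}

We prove Corollary~\ref{cor:dilute}. Start from $\alpha\le\sum_{x,y}\sqrt{\pi(x)\pi(y)}\,Q(y|x)$. This sum factorizes over connected components, and each factor is at most one by the Cauchy-Schwarz inequality. For a quench $(h',t)$, an isolated spin $i$ contributes the factor
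\begin{equation}
1-\Big(1-\frac{1}{\cosh\beta b_i}\Big)\frac{h'^2}{\varepsilon_i^2}\sin^2(\varepsilon_it),\qquad\varepsilon_i=\sqrt{b_i^2+h'^2}\le h+1 .
\end{equation}
Fix an independent set of the undiluted graph whose size is proportional to $N$. Call a spin in this set \emph{good} if it is isolated and $|b_i|\ge1/8$. These events are independent, with probabilities bounded away from zero. Let $Y_i=\sin^2(\varepsilon_it)$ for good spins and $Y_i=0$ otherwise. Then $\alpha\le\exp(-c_3h'^2\sum_iY_i)$ for a constant $c_3>0$.

For $t\le t_0=1/(h+1)$, each good spin has $Y_i\ge t^2/128$. With probability $1-e^{-\Omega(N)}$ a positive fraction of all spins is good, and Eq.~\eqref{eq:cat} then holds for all such quenches.

For $t\ge t_0$, the set of $\varepsilon\in[0,h+1]$ with $|\sin\varepsilon t|\le s$ has length $O(s)$, uniformly in $t$. Given that $i$ is good, $\varepsilon_i$ has density at most $64(h+1)$. Hence the mean of $Y_i$ is bounded away from zero, uniformly in $h'$ and $t$. Hoeffding's inequality gives $\sum_iY_i\ge c_4N$ except with probability $e^{-c_5N}$.

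Each $Y_i$ is $(h+1)$-Lipschitz in $t$ and $t$-Lipschitz in $h'$. A grid of $O(e^{2c_5N/3})$ points therefore controls all $h'\le h$ and $t_0\le t\le e^{c_5N/3}$. By a union bound, with probability $1-e^{-\Omega(N)}$, Eq.~\eqref{eq:cat} holds with a fixed $\kappa>0$ for all these quenches, and Theorem~\ref{thm:cat} applies to them.

For longer durations, $\tau_q\ge e^{c_5N/3}/2$, while $\tau_\loc\le Ne^{\beta\Lambda N}$ by comparison with the uniform measure. The bound $\tau_\loc\le(2N\tau_q)^c$ thus holds in this case as well.

\end{document}
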